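\documentclass[11pt,reqno]{amsart}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
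\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pre}{\mathrm{pre}}

\title{Stackelberg stopping games with frequent moves and a preempting leader}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask what becomes of the time-consistent equilibrium of a finite-horizon Stackelberg stopping game when the decision dates become dense. The state is a random walk under diffusive scaling, and both players prefer a termination by the leader to an exit by the follower. We treat two cases: either the leader gains from waiting, or her cost of termination is a payment to the follower.

Suppose that the follower's exit payoff is H\"older continuous, and that the states at which he would exit in a benchmark Brownian problem form a Lebesgue null set. Start the game from any other state. In the first case the equilibrium, which is pure on every grid, converges to an explicit randomized stopping time, although in the limit the leader strictly prefers to continue. In the second case her equilibrium and precommitment values have the same limit. The null-set condition is Baire generic in a H\"older space. It cannot be dropped, but it can be replaced by small public payoff shocks. In an example, a deadline, however remote, gives the leader her precommitment value in the limit, while stationary feedback equilibria of the infinite-horizon game multiply her cost by any prescribed factor greater than one.
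\end{abstract}

\maketitle

\section{Introduction}

A Dynkin game \cite{Dynkin} ends as soon as one of two players stops, and the payoffs depend on who did so. Zhang and Zhou \cite{ZZ} introduced a Stackelberg version in discrete time, in which a leader (she) announces a stopping policy and a follower (he) responds to it. They showed that the leader's problem is time inconsistent. Following Strotz \cite{Strotz}, they distinguished her precommitment strategy from her time-consistent equilibrium strategy. With a finite horizon the latter is pure and is found by backward induction. They left continuous time for future research \cite[Remark 2.4]{ZZ}.

We ask what the lack of commitment costs the leader when she can reconsider arbitrarily often. For a durable-goods monopolist the classical answer is the Coase conjecture \cite{Coase}: in stationary equilibria her advantage disappears \cite{GSW}. Nonstationary equilibria of the infinite-horizon game can preserve it, but then as one outcome among many \cite{AD}. In a finite-horizon Stackelberg stopping game, backward induction leaves nothing to select apart from ties. It is not clear that its outcome has a limit at all, because the recursion is neither continuous nor monotone.

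In this paper we consider games in which both players prefer the leader to be the one who stops. In the project interpretation of \cite{ZZ}, the sponsor would rather liquidate than be abandoned, and the developer would rather be paid off than walk away. The leader therefore preempts the follower whenever he is about to exit. We study two cases. In Case I the leader would otherwise always wait. In Case II her cost of termination is exactly the payment that the follower receives. The state is a random walk in $\bR^d$ that approximates Brownian motion, and the follower's exit payoff is H\"older continuous.

We begin with a deterministic example in which the loss from time inconsistency persists as the time step vanishes (Proposition \ref{prop:saw}). We then show that the motion of the state can change this. The relevant object is the contact set of a benchmark problem, which is an American option in Case I and a game option \cite{Kifer} in Case II. Suppose that this set projects to a Lebesgue null set of states, and that the game starts outside it. Then the follower's equilibrium value converges to the benchmark value (Theorem \ref{thm:W}). In Case I the leader's pure stopping time converges to a randomized one, with an explicit hazard that does not depend on the law of the steps (Theorem \ref{thm:tau}). In Case II the value of commitment tends to zero (Theorem \ref{thm:commit}).

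The null-set condition holds for a dense $G_\delta$ set of exit payoffs in a H\"older space (Proposition \ref{prop:generic}). It fails when the contact set has interior, as it does for the American put, and we do not determine the limit of the unperturbed game in general in that situation. The conclusions do hold for every contact set if the exit payoff is subject to public shocks that vanish slowly enough (Theorem \ref{thm:shock}). Finally, we compare with the infinite-horizon feedback equilibria of \cite{ZZ}. In an explicit game they have a Coasian outcome, whereas a deadline, however remote, gives the precommitment value in the limit (Proposition \ref{prop:coase}).

Our results contribute to the literature on timing games in continuous time. Strategies meant to capture limits from discrete time go back to Fudenberg and Tirole \cite{FT}; see \cite{RS} for the stochastic case. The hazard that we obtain is the one that keeps the opponent indifferent in a war of attrition, and it appears in Steg \cite{Steg}. Equilibria with singular hazards for diffusions are constructed in \cite{DGM,CS}, in the latter as limits of mixed equilibria of discretized games. In those works a player randomizes because she is indifferent herself. Here no one randomizes on any grid, and in Case I the leader is not indifferent in the limit. Convergence of discrete approximations is known for zero-sum Dynkin games \cite{Kifer,Dolinsky}, whose recursion is monotone.

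It is classical that hitting times of finely spread sets can converge to killing by an additive functional \cite{BC,BDM}. Our stopping set is not prescribed, and we must prove that the game itself spreads it finely. A related pattern, called rattling, occurs in lattice heat equations with hysteresis; it is analyzed in \cite{GT} under hypotheses on the pattern. Our main estimate (Lemma \ref{lem:pack}) needs no description of the pattern. Its proof is in the spirit of cone arguments in geometric measure theory \cite[Chapter 15]{Mattila}.

Section \ref{sec:model} sets up the game and gives the motivating example. Section \ref{sec:limit} states the limit theorems and the special cases. Their proofs are collected in Section \ref{sec:proof}.

\section{The Finite-Horizon Game on a Time Grid}\label{sec:model}

\subsection{Equilibrium Strategies and Motivation}

Fix $T>0$. For $N\in\bN$ let $\Delta=T/N$, and call $0,\Delta,\dots,T$ the \emph{dates}. The state evolves by $X_{t+\Delta}=X_t+\sqrt\Delta\,\zeta_{t+\Delta}$, where the $\zeta_t$ are independent copies of a random vector $\zeta$ in $\bR^d$.

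\begin{assumption}\label{asp:walk}
The vector $\zeta$ is centered with identity covariance. Either it has a bounded density, or it takes values in a lattice $b\bZ^d$ and is not supported by a coset of a proper subgroup of that lattice.
\end{assumption}

In the first case the state space $\bX_\Delta$ is $\bR^d$ and $\mu_\Delta$ is Lebesgue measure. In the second, $\bX_\Delta=b\sqrt\Delta\,\bZ^d$ and $\mu_\Delta$ gives mass $(b\sqrt\Delta)^d$ to each point. A \emph{grid point} $z=(t,x)$ consists of a date and a state, and $\bP_z,\bE_z$ refer to the process started there. We write $\Pi u(t,x)=\bE\, u(t+\Delta,x+\sqrt\Delta\,\zeta)$, $\cL=\partial_t+\frac12\sum_i\partial^2_{x_i}$ and $\bB_R=\{|x|\le R\}$.

If the leader stops at $\tau\le T$ and the follower at $\rho\le T$, they receive respectively
\begin{align*}
F_1(\tau,\rho)&=f_1(\tau,X_\tau)\one_{\{\tau\le\rho\}}+g_1(\rho,X_\rho)\one_{\{\rho<\tau\}},\\
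F_2(\tau,\rho)&=g_2(\tau,X_\tau)\one_{\{\tau\le\rho\}}+f_2(\rho,X_\rho)\one_{\{\rho<\tau\}}.
\end{align*}
This is the game of \cite[Section 2]{ZZ} with $h_1=f_1$ and $h_2=g_2$. Any discounting is included in the payoffs.

\begin{assumption}\label{asp:pay}
The functions $f_i,g_i:[0,T]\times\bR^d\to\bR$ are uniformly continuous and bounded in absolute value by $K$. For some $\kappa,H>0$ and $\alpha\in(0,1]$,
\[
g_1<f_1,\qquad g_2\ge f_2+\kappa,\qquad |f_2(t,x)-f_2(t',x')|\le H\big(|x-x'|^\alpha+|t-t'|^{\alpha/2}\big).
\]
Moreover, one of the following cases holds.
\begin{itemize}[leftmargin=2em]
\item[] \emph{Case I (waiting).} $f_1$ is $C^{1,2}$ with bounded, uniformly continuous derivatives, and $\inf\cL f_1>0$.
\item[] \emph{Case II (buyout).} $f_1=-g_2$.
\end{itemize}
\end{assumption}

Both assumptions are in force throughout. In Case I, Taylor's formula gives $\Pi f_1-f_1=\Delta\cL f_1+o(\Delta)$ uniformly, and we take $\Delta$ small enough that $\Pi f_1>f_1$.

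As in \cite{ZZ}, the follower knows the leader's policy, sees whether she has stopped, and uses his earliest optimal response. An \emph{equilibrium strategy} is a Markov policy that the leader cannot improve, from the viewpoint of any date, by changing her action at that date alone \cite[Definition 2.3]{ZZ}. Denote the resulting values of the leader and the follower by $V^\Delta$ and $W^\Delta$. The \emph{precommitment value} $V^\Delta_\pre$ is the supremum of her payoff over all randomized path-dependent policies. Thus $V^\Delta\le V^\Delta_\pre$.

\begin{proposition}\label{prop:rec}
The equilibrium values are unique. Define the preemption set
\[
\cP_\Delta=\{z=(t,x):\ t<T,\ \Pi W^\Delta(z)\le f_2(z)\}.
\]
Let $\cD_\Delta$ consist of $\cP_\Delta$, the grid points with $t=T$, and, in Case II only, the grid points where $\Pi W^\Delta\ge g_2$. Then
\begin{equation}\label{eq:rec}
W^\Delta=g_2\ \text{ on }\cD_\Delta,\qquad W^\Delta=\Pi W^\Delta\ \text{ off }\cD_\Delta .
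\end{equation}
In equilibrium the follower never stops first, and the leader stops at the entrance time $\tau_\Delta$ of $\cD_\Delta$. The only other equilibria arise in Case II, from her indifference where $\Pi W^\Delta=g_2$.
\end{proposition}

\begin{proof}
We use backward induction. If the leader stops, the payoffs are $(f_1,g_2)$. If she continues, the follower exits exactly on $\cP_\Delta$. There she would get $g_1<f_1$, so she stops. Elsewhere she compares $f_1$ with $\Pi V^\Delta$. In Case I we have $V^\Delta\ge f_1$, so $\Pi V^\Delta\ge\Pi f_1>f_1$ and she continues. In Case II we have $V^\Delta=-W^\Delta$ at later dates, so she compares $-g_2$ with $-\Pi W^\Delta$.
\end{proof}

In particular $f_2\le W^\Delta\le K$. The recursion \eqref{eq:rec} is discontinuous and not monotone: when the follower's continuation value falls to $f_2$, his value jumps up to $g_2$. These jumps can survive in the limit.

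\begin{proposition}\label{prop:saw}
Let $r>0$, $\theta\in(0,1)$ and $\Theta=r^{-1}\log(1/\theta)$. Take
\[
f_2=\theta e^{-rt},\qquad g_2=-f_1=e^{-rt},\qquad g_1=-2e^{-rt}.
\]
If $T=n\Theta+t_*$ with $n\ge1$ an integer and $0<t_*<\Theta$, then at time $0$
\[
\lim_{\Delta\to0}V^\Delta=-e^{-rt_*}<-\theta=\lim_{\Delta\to0}V^\Delta_\pre .
\]
\end{proposition}

\begin{proof}
If the leader's next stop after $t$ is at $u$, the follower would exit at $t$ exactly when $u-t\ge\Theta$. Hence she stops at the dates $T-j\Theta_\Delta$, where $\Theta_\Delta=\Delta\lceil\Theta/\Delta\rceil$. The first of them tends to $t_*$.

Under any policy the follower can secure $\theta$, and $F_1\le-F_2$, so $V^\Delta_\pre\le-\theta$. If she commits to stop at $\Theta_\Delta-\Delta$, he waits, and her payoff tends to $-\theta$.
\end{proof}

\subsection{The Benchmark Problem}

Define
\begin{equation}\label{eq:S}
S^\Delta(z)=\inf_\tau\sup_\rho\bE_z[F_2(\tau,\rho)],
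\end{equation}
where only $\tau\equiv T$ is allowed in Case I, and all stopping times are allowed in Case II. Define $S$ on $[0,T]\times\bR^d$ by the same formula in continuous time, with a standard Brownian motion $B$ in place of $X$. By the classical theory \cite[Chapter VI]{Neveu}, $S^\Delta=g_2$ at time $T$, and before $T$
\begin{equation}\label{eq:Srec}
S^\Delta=f_2\vee\Pi S^\Delta\ \text{ in Case I},\qquad S^\Delta=g_2\wedge(f_2\vee\Pi S^\Delta)\ \text{ in Case II}.
\end{equation}
The first part of the next lemma is standard (compare \cite{Kifer,Dolinsky}). We include a proof for our setting.

\begin{lemma}\label{lem:S}
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $S$ is continuous, and $S^\Delta(z_\Delta)\to S(z)$ whenever grid points $z_\Delta$ converge to $z$.
\item Let $U^\Delta=W^\Delta-S^\Delta$. Then $U^\Delta\ge0$, and $S^\Delta=f_2$ on $\cP_\Delta$. Before $T$ and off $\cP_\Delta$ we have $U^\Delta\le\Pi U^\Delta$.
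\end{enumerate}
\end{lemma}

\begin{proof}
(i) For either process, let $\cT$ be a partition of $[t,T]$ by admissible times, with mesh at most $\eta$. Let $\bar\nu$ denote a stopping time $\nu$ rounded up to $\cT$. The mean square displacement between $\nu$ and $\bar\nu$ is at most $d\eta$. So rounding changes $f_2$ and $g_2$ by at most $\epsilon(\eta)$ in $L^1$, where $\epsilon(0+)=0$ and $\epsilon$ depends only on $d$ and the payoffs.

If $\rho$ takes values in $\cT$, then $\{\rho<\bar\tau\}=\{\rho<\tau\}$, so $\bE F_2(\bar\tau,\rho)\le\bE F_2(\tau,\rho)+\epsilon(\eta)$. If $\tau$ takes values in $\cT$, then $g_2\ge f_2$ gives $\bE F_2(\tau,\bar\rho)\ge\bE F_2(\tau,\rho)-\epsilon(\eta)$. Thus restricting both players to $\cT$ changes \eqref{eq:S} by at most $\epsilon(\eta)$.

Now take partitions with a fixed number of points that converge to the uniform partition of $[t,T]$. The restricted value is given by a fixed number of steps of the form \eqref{eq:Srec}. Each step acts on bounded uniformly continuous functions and converges uniformly by the central limit theorem. Refining the partition proves the convergence. The same argument with Brownian motion throughout proves continuity.

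(ii) We have $U^\Delta=0$ at time $T$. Suppose $U^\Delta\ge0$ at the next date. On $\cP_\Delta$ we get $\Pi S^\Delta\le\Pi W^\Delta\le f_2$, so $S^\Delta=f_2<W^\Delta$. Off $\cP_\Delta$, the function $W^\Delta$ also satisfies \eqref{eq:Srec}. The right side of \eqref{eq:Srec} is a nondecreasing $1$-Lipschitz function of the continuation value, so $0\le U^\Delta\le\Pi U^\Delta$ there.
\end{proof}

\section{The Continuous-Time Limit}\label{sec:limit}

Define the contact set and its projection by
\[
\cC=\{(t,x):S(t,x)=f_2(t,x)\},\qquad \cN=\{x:(t,x)\in\cC\text{ for some }t\}.
\]
Both sets are closed, and $\cC$ contains no point with $t=T$.

\begin{assumption}\label{asp:thin}
The set $\cN$ has Lebesgue measure zero.
\end{assumption}

This does not make the follower's option to exit negligible. A hyperplane is null, for example, and Brownian motion hits it. We give sufficient conditions in Section \ref{sec:special}.

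\subsection{Equilibrium Strategy}\label{sec:eq}

Each preemption pays the follower at least $\kappa$ more than his exit would. Our first result says that he nevertheless gains nothing over the benchmark in the limit.

\begin{theorem}\label{thm:W}
Let Assumptions \ref{asp:walk}, \ref{asp:pay} and \ref{asp:thin} hold. If grid points $z_\Delta$ converge to $z\notin\cC$, then $W^\Delta(z_\Delta)\to S(z)$.
\end{theorem}

The contact set is excluded because $W^\Delta=g_2$ on $\cP_\Delta$. Assumption \ref{asp:thin} cannot be dropped. In Proposition \ref{prop:saw} we have $\cC=[0,T-\Theta]\times\bR^d$. If $f_2$ is lowered slightly near $t=0$, then the points $(0,x)$ leave $\cC$ and $W^\Delta$ is unchanged, while $S(0,x)\le\theta<\lim W^\Delta(0,x)$.

In Case I the process $S(t,B_t)$ is a bounded continuous supermartingale. Write its Doob--Meyer decomposition as $S(t,B_t)=M_t-A_t$, with $A$ continuous and nondecreasing and $A_0=0$. Let $\mathbf e$ be a unit exponential variable independent of $B$, and set
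\begin{equation}\label{eq:taustar}
\tau^*=T\wedge\inf\Big\{t:\int_0^t\frac{dA_s}{(g_2-f_2)(s,B_s)}\ge\mathbf e\Big\}.
\end{equation}
We interpolate $X$ linearly between dates.

\begin{theorem}\label{thm:tau}
Let Assumptions \ref{asp:walk}, \ref{asp:pay} and \ref{asp:thin} hold, in Case I. Let $X_0=x_\Delta\to x=B_0$, where $(0,x)\notin\cC$. Then $(X,\tau_\Delta)$ converges in law to $(B,\tau^*)$ in $C([0,T];\bR^d)\times[0,T]$. In particular,
\[
V^\Delta(0,x_\Delta)\to\bE[f_1(\tau^*,B_{\tau^*})].
\]
\end{theorem}

\begin{remark}
Given $B$, the law of $\tau^*$ has no atom before $T$. It is truly randomized unless $A\equiv0$. Yet the leader is never indifferent. Start \eqref{eq:taustar} from any $z=(t,x)$ with $t<T$, even a point of $\cC$. It\^o's formula gives
\[
\bE_z[f_1(\tau^*,B_{\tau^*})]\ge f_1(z)+(\inf\cL f_1)\,\bE_z[\tau^*-t]>f_1(z).
\]
Her only best reply to a follower who waits until $T$ is to wait as well. So unless $A\equiv0$, the limiting pair $(\tau^*,T)$ is not a Nash equilibrium of the Brownian game. On the grid, the fine detail of the path acts as a public signal that triggers both his threat and her stop. For the general role of public randomization in limits of equilibria, see \cite{HRR}.
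\end{remark}

\subsection{Precommitment Strategy}\label{sec:pre}

Case II can be read as a game option with a dominant issuer, as in \cite[Section 3.4.3]{ZZ}. The issuer may cancel by paying $g_2$, and the holder may exercise for $f_2$. Exercise costs the issuer more than cancellation, for instance because it forces a liquidation. The function $S$ is the price of the option when this extra cost is absent.

\begin{theorem}\label{thm:commit}
Let Assumptions \ref{asp:walk}, \ref{asp:pay} and \ref{asp:thin} hold, in Case II. If grid points $z_\Delta$ converge to $z\notin\cC$, then
\[
\lim_{\Delta\to0}V^\Delta(z_\Delta)=\lim_{\Delta\to0}V^\Delta_\pre(z_\Delta)=-S(z).
\]
\end{theorem}

Under these assumptions the pure time-consistent strategy is therefore asymptotically optimal among all randomized path-dependent commitments.

\subsection{Equilibrium Strategy with Small Public Shocks}\label{sec:shock}

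We now allow an arbitrary contact set and perturb the game. Let $(\xi_t)$ be independent uniform variables on $[0,1]$, independent of $X$. Both players see $\xi_t$ before acting at date $t$. The follower's exit payoff becomes $f_2(t,X_t)+\sigma_\Delta\xi_t$, with $\sigma_\Delta>0$. This is a Stackelberg stopping game with state $(X,\xi)$. Let $\bar V^\Delta,\bar W^\Delta,\bar V^\Delta_\pre$ be its values averaged over the current shock, and put
\[
\omega_\Delta=\sup\,(f_2-\Pi f_2)^+\le H(1+d^{\alpha/2})\Delta^{\alpha/2}.
\]

\begin{theorem}\label{thm:shock}
Let Assumptions \ref{asp:walk} and \ref{asp:pay} hold. Suppose that $\sigma_\Delta\to0$ and $\omega_\Delta/\sigma_\Delta\to0$. Then for small $\Delta$
\begin{equation}\label{eq:rate}
0\le\bar W^\Delta-S^\Delta\le\sigma_\Delta+2K\omega_\Delta/\sigma_\Delta .
\end{equation}
The conclusions of Theorem \ref{thm:W}, of Theorem \ref{thm:tau} in Case I, and of Theorem \ref{thm:commit} in Case II hold for the perturbed game with the averaged values. They hold at every starting point and without Assumption \ref{asp:thin}.
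\end{theorem}

\subsection{Special Cases and Application Example}\label{sec:special}

\subsubsection{Sufficient conditions for a null contact set}

For $\alpha<1$, let $\cH$ be the closure of the bounded Lipschitz functions on $[0,T]\times\bR^d$ under the supremum norm plus the H\"older seminorm of Assumption \ref{asp:pay}.

\begin{proposition}\label{prop:generic}
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Let $E\subset\bR^d$ be closed and null. If $f_2$ is $C^{1,2}$ with $\cL f_2>0$ on $[0,T]\times(\bR^d\setminus E)$, then $\cN\subset E$.
\item Fix $\alpha<1$ and the other payoffs. In the open set $\{f_2\in\cH:\inf(g_2-f_2)>0\}$, the payoffs that satisfy Assumption \ref{asp:thin} form a dense $G_\delta$ set.
\end{enumerate}
\end{proposition}

\subsubsection{A remote deadline versus no deadline}

Let $d=1$, and let $\zeta$ take the values $0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$. Fix $r>0$, $\theta\in(0,1)$ and $\beta>\gamma:=\sqrt{2r}$. Consider the buyout game
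\begin{equation}\label{eq:ex}
f_2=\theta e^{-rt-\beta|x|},\qquad g_2=-f_1=e^{-rt},\qquad g_1=-2e^{-rt}.
\end{equation}
Without a deadline this is a time-homogeneous game with discount factor $\delta=e^{-r\Delta}$.

We use the stationary feedback equilibria of \cite[Section 3.2]{ZZ}, in the form that requires the follower to respond optimally also after a one-step deviation by the leader. Such an equilibrium is a pair of stopping probabilities $p_x,q_x$ with the following property. Let $V,W$ be the resulting values at time $0$, and let $v(x)=\delta\bE_xV(X_\Delta)$ and $w(x)=\delta\bE_xW(X_\Delta)$. Then for every $x$,
\[
q_x\in\operatorname*{argmax}_{q\in[0,1]}\big\{q\theta e^{-\beta|x|}+(1-q)w(x)\big\},\qquad
p_x\in\operatorname*{argmax}_{p\in[0,1]}\big\{-p+(1-p)\big(-2q_x+(1-q_x)v(x)\big)\big\}.
\]

\begin{proposition}\label{prop:coase}
Consider the game \eqref{eq:ex}, and let $x_\Delta\to x\ne0$ as $\Delta\to0$.
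\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Let the horizon be a finite date $T_\Delta$, with $T_\Delta\to\infty$ at any rate. Then $V^\Delta(0,x_\Delta)$ and $V^\Delta_\pre(0,x_\Delta)$ both tend to $-\theta e^{-\gamma|x|}$.
\item With an infinite horizon, stationary feedback equilibria exist for small $\Delta$. In all of them $V(x_\Delta)\to-e^{-\gamma|x|}$.
\end{enumerate}
\end{proposition}

In a stationary equilibrium the leader does no better than by paying the full price at the first visit to $0$. Her limiting cost is $1/\theta$ times her cost with a deadline. Since $T_\Delta$ may grow arbitrarily fast, for small fixed $\Delta$ the finite-horizon equilibrium values do not approach the stationary value as the horizon grows.

\section{Proof of Main Results}\label{sec:proof}

\subsection{Proofs in Section \ref{sec:eq}}

We drop the superscript of $W^\Delta$. Let $\pi_s(x,\cdot)$ be the $\mu_\Delta$-density of $X_{t+s}$ given $X_t=x$, and let $\varphi$ be the standard Gaussian density. The local limit theorem (\cite[Theorem 19.1]{BR} for densities, \cite[P7.9]{Spitzer} for lattices) states that
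\begin{equation}\label{eq:llt}
\sup_{x,y\in\bX_\Delta}\big|s^{d/2}\pi_s(x,y)-\varphi\big((y-x)/\sqrt s\big)\big|\to0\quad\text{as }s/\Delta\to\infty .
\end{equation}
The left side depends only on $s/\Delta$. So we can fix an integer $k\ge4d$ and $c_0>0$, both independent of $\Delta$, such that for $s\ge k\Delta$
\begin{equation}\label{eq:heat}
\pi_s(x,y)\le s^{-d/2}\ \text{ for all }x,y,\qquad \pi_s(x,y)\ge c_0s^{-d/2}\ \text{ if }|x-y|\le\sqrt s .
\end{equation}

The first lemma says that a threat to exit is credible only if the leader is unlikely to stop soon.

\begin{lemma}\label{lem:threat}
Let $C_0=H(1+d^{\alpha/2})/\kappa$. Let $z=(t,x)\in\cP_\Delta$ and $s\in\Delta\bN$, and let $\tau^+$ be the first date strictly after $t$ at which the process is in $\cD_\Delta$. Then
\begin{equation}\label{eq:threat}
\bP_z(\tau^+\le t+s)\le C_0s^{\alpha/2}.
\end{equation}
In particular $T-t\ge C_0^{-2/\alpha}$. If $C_0s^{\alpha/2}\le\frac12$, the expected number of visits to $\cP_\Delta$ during $(t,t+s]$ is at most $2C_0s^{\alpha/2}$.
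\end{lemma}

\begin{proof}
Let $\nu=\tau^+\wedge(t+s)$. We have $W\ge f_2$ everywhere and $W\ge f_2+\kappa$ on $\cD_\Delta$. By \eqref{eq:rec},
\[
f_2(z)\ge\Pi W(z)=\bE_z[W(\nu,X_\nu)]\ge\bE_z[f_2(\nu,X_\nu)]+\kappa\,\bP_z(\tau^+\le t+s).
\]
Since $\bE_z|X_\nu-x|^2\le ds$, we have $\bE_z[f_2(\nu,X_\nu)]\ge f_2(z)-\kappa C_0s^{\alpha/2}$. This proves \eqref{eq:threat}. Taking $s=T-t$ gives the bound on $T-t$.

The estimate \eqref{eq:threat} applies again at each visit to $\cP_\Delta$. By the strong Markov property, the probability of at least $j$ visits is at most $(C_0s^{\alpha/2})^j$. Summing over $j\ge1$ completes the proof.
\end{proof}

Let $\cN_\Delta$ be the projection of $\cP_\Delta$ to the state space. For a set of times $I$ and a cube $Q$, put
\[
m(I,Q)=\sum_{\text{dates }t\in I}\mu_\Delta\{x\in Q:(t,x)\in\cP_\Delta\}.
\]
The trivial bound on $m(I,Q)$ is $\mu_\Delta(\cN_\Delta\cap Q)$ times the number of dates in $I$. The next lemma replaces that number by a constant, up to a small error. It does not use Assumption \ref{asp:thin}.

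\begin{lemma}\label{lem:pack}
There are $\ell_0,C_1>0$, independent of $\Delta$, with the following property. Let $Q$ be a half-open cube of side $\ell=2^j\sqrt\Delta\le\ell_0$, where $j\ge0$ is an integer. Let $I$ be a half-open interval of length $k\ell^2$. Then
\[
m(I,Q)\le C_1\ell^{d+\alpha}+k\,\mu_\Delta(\cN_\Delta\cap Q).
\]
\end{lemma}

\begin{proof}
Choose $\ell_0$ with $C_0(k\ell_0^2)^{\alpha/2}\le\frac12$. Set $C_2=2C_0k^{(d+\alpha)/2}/c_0$ and $C_1=C_2/(1-2^{-\alpha})$. We argue by induction on $j$. If $j=0$, then $I$ contains at most $k$ dates, and the claim is the trivial bound.

Let $j\ge1$. We may assume that $\cP_\Delta$ meets $I\times Q$. Choose a point $(t_*,x_*)$ of the intersection with $t_*$ minimal, and let $I'=[t_*,t_*+k\ell^2/4)$. Every point of $\cP_\Delta$ in $(I\setminus I')\times Q$ has the form $(t_*+s,y)$, with
\[
k\Delta\le k\ell^2/4\le s\le k\ell^2,\qquad |y-x_*|\le\sqrt d\,\ell\le\sqrt s .
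\]
By \eqref{eq:heat}, $\pi_s(x_*,y)\ge c_0(k\ell^2)^{-d/2}$ at these points. The bound on the expected number of visits in Lemma \ref{lem:threat}, applied at $(t_*,x_*)$, gives
\[
c_0(k\ell^2)^{-d/2}\,m(I\setminus I',Q)\le2C_0(k\ell^2)^{\alpha/2}.
\]
That is, $m(I\setminus I',Q)\le C_2\ell^{d+\alpha}$.

Now split $Q$ into $2^d$ cubes of side $\ell/2$. The induction hypothesis applies to each of them with the single interval $I'$. Hence
\[
m(I,Q)\le C_2\ell^{d+\alpha}+2^dC_1(\ell/2)^{d+\alpha}+k\,\mu_\Delta(\cN_\Delta\cap Q),
\]
and $C_2+2^{-\alpha}C_1=C_1$.
\end{proof}

\begin{lemma}\label{lem:local}
A compact set disjoint from $\cC$ is disjoint from $\cP_\Delta$ for small $\Delta$. Under Assumption \ref{asp:thin}, $\mu_\Delta(\cN_\Delta\cap\bB_R)\to0$ for every $R$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{lem:S}, since $S^\Delta=f_2$ on $\cP_\Delta$. Fix $\eta>0$. By the first claim, for small $\Delta$ the set $\cN_\Delta\cap\bB_R$ lies in the open $\eta$-neighborhood of the compact null set $\cN\cap\bB_R$. For small $\Delta$, the $\mu_\Delta$-measure of this neighborhood is at most the Lebesgue measure of the $2\eta$-neighborhood. The latter tends to $0$ with $\eta$.
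\end{proof}

We now use the parabolic metric $\dist((t,x),(t',x'))=|x-x'|\vee|t-t'|^{1/2}$. Although $W=g_2$ on $\cP_\Delta$, the next lemma shows that $W$ is already close to $f_2$ at a small fixed distance from that set.

\begin{lemma}\label{lem:near}
Let Assumption \ref{asp:thin} hold, and let $\varepsilon,R>0$. There is $a_0>0$ such that, for each $a\in(0,a_0)$ and all sufficiently small $\Delta$,
\[
W(z)\le f_2(z)+\varepsilon
\]
at every grid point $z=(t,x)$ with $|x|\le R$ and $a/2\le\dist(z,\cP_\Delta)\le a$.
\end{lemma}

\begin{proof}
Take parameters $\Lambda\ge L\ge4$ and $\eta\in(0,\frac14)$, to be fixed at the end. Let $a$ be small depending on them. Below, $o(1)$ refers to $\Delta\to0$ with all of these fixed, and is uniform in $z$.

Choose $z'=(t',x')\in\cP_\Delta$ with $\dist(z,z')\le2a$. Let $u$ be the first date not before $t+L^2a^2$. For small $\Delta$, both $u-t$ and $u-t'$ lie in $[L^2a^2/2,\,2L^2a^2]$. Since $T-t'\ge C_0^{-2/\alpha}$, we have $u<T$ for small $a$.

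\emph{Step 1: comparison of $z$ and $z'$.} Let $\tau_\cP$ be the entrance time of $\cP_\Delta$. Since $W\le\Pi W$ off $\cP_\Delta$, optional stopping at $\tau_\cP\wedge u$ gives
\begin{equation}\label{eq:s1}
W(z)\le\bE_z[W(u,X_u)]+2K\,\bP_z(\tau_\cP\le u).
\end{equation}
At $z'$ we have $f_2(z')\ge\Pi W(z')=\bE_{z'}[W(\tau^+\wedge u,X_{\tau^+\wedge u})]$. By \eqref{eq:threat},
\begin{equation}\label{eq:s2}
\bE_{z'}[W(u,X_u)]\le f_2(z')+2KC_0(2L^2a^2)^{\alpha/2}.
\end{equation}
Let $\Gamma(L)$ be the largest $L^1$ distance from $\varphi$ to a Gaussian density whose mean has norm at most $2/L$ and whose covariance is $v$ times the identity, with $|v-1|\le4/L^2$. Then $\Gamma(L)\to0$ as $L\to\infty$. By \eqref{eq:llt} and Scheff\'e's argument, the densities of $X_u$ under $\bP_z$ and $\bP_{z'}$ are within $o(1)$ of the corresponding Gaussian densities in $L^1(\mu_\Delta)$. In the lattice case, sums of Gaussian densities are Riemann sums for the corresponding integrals. Therefore
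\begin{equation}\label{eq:s3}
\big|\bE_z[W(u,X_u)]-\bE_{z'}[W(u,X_u)]\big|\le K\Gamma(L)+o(1).
\end{equation}

\emph{Step 2: the probability of preemption from $z$.} To enter $\cP_\Delta$ by time $t+\eta a^2$, the walk must move by at least $a/2$. By Doob's inequality this has probability at most $4d\eta$. Likewise, the probability that it moves by more than $\Lambda a$ by time $u$ is at most $2dL^2/\Lambda^2$.

Let $Q$ be a cube centered at $x$ with side $\ell=2^j\sqrt\Delta\in(2\Lambda a,4\Lambda a]$, and let $I=[t,t+k\ell^2)$. For small $a$ we have $\ell\le\ell_0$ and $Q\subset\bB_{R+1}$. Outside the two events above, an entrance by time $u$ occurs in $I\times Q$ and after time $t+\eta a^2$. By the upper bound in \eqref{eq:heat}, this has probability at most $(\eta a^2)^{-d/2}m(I,Q)$. Lemmas \ref{lem:pack} and \ref{lem:local} now give
\begin{equation}\label{eq:s4}
\bP_z(\tau_\cP\le u)\le4d\eta+\frac{2dL^2}{\Lambda^2}+C_1\eta^{-d/2}(4\Lambda)^{d+\alpha}a^\alpha+o(1).
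\end{equation}

Combine \eqref{eq:s1}--\eqref{eq:s4} with $|f_2(z)-f_2(z')|\le2H(2a)^\alpha$. We obtain
\[
W(z)-f_2(z)\le K\Gamma(L)+8Kd\eta+\frac{4KdL^2}{\Lambda^2}+C(L,\eta,\Lambda)\,a^\alpha+o(1).
\]
Choose $L$, then $\eta$ and $\Lambda$, and finally $a_0$, so that each of the first four terms is below $\varepsilon/5$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:W}]
By Lemma \ref{lem:S} it suffices to show that $\limsup U^\Delta(z_\Delta)\le0$. Fix $\varepsilon>0$. Choose $R$ so that the walk from $z_\Delta$ leaves $\bB_R$ by time $T$ with probability at most $\varepsilon$. By Lemma \ref{lem:local}, we can choose $a<a_0$ such that $\dist(z_\Delta,\cP_\Delta)>a$ for small $\Delta$.

Let $\nu$ be the first date at which the process is within distance $a$ of $\cP_\Delta$, or is outside $\bB_R$, or has reached time $T$. Before $\nu$ it is not in $\cP_\Delta$. So Lemma \ref{lem:S}(ii) gives
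\[
U^\Delta(z_\Delta)\le\bE_{z_\Delta}[U^\Delta(\nu,X_\nu)].
\]
Since $\zeta$ has a finite second moment, $N\,\bP(\sqrt\Delta\,|\zeta|>a/2)\to0$. Hence, with probability at least $1-\varepsilon-o(1)$, the walk stays in $\bB_R$ and every step has parabolic length at most $a/2$.

On that event there are two possibilities. If $\nu=T$, then $U^\Delta(\nu,X_\nu)=0$. Otherwise Lemma \ref{lem:near} applies at $(\nu,X_\nu)$, and $U^\Delta\le W-f_2\le\varepsilon$ there. As $U^\Delta\le2K$ everywhere, $\limsup U^\Delta(z_\Delta)\le(1+2K)\varepsilon$.
\end{proof}

We next show that the follower's limiting value determines the limiting stopping rule.

\begin{lemma}\label{lem:ident}
Consider Case I with $X_0=x_\Delta\to x$. Let $(\cG^\Delta_t)$ be filtrations to which $X$ is adapted, such that the steps after each date $t$ are independent of $\cG^\Delta_t$. Let $\tau_\Delta\le T$ be stopping times with values in the dates. Write $G^\Delta=g_2(\tau_\Delta,X_{\tau_\Delta})$, and let $t_\Delta$ be the last date not after $t$. Suppose that:
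\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $\bP((\tau_\Delta,X_{\tau_\Delta})\in J)\to0$ for every compact $J\subset([0,T)\times\bR^d)\setminus\cC$;
\item $\bE[G^\Delta]\to S(0,x)$;
\item $\one_{\{\tau_\Delta>t\}}\big(\bE[G^\Delta\mid\cG^\Delta_{t_\Delta}]-S(t,X_{t_\Delta})\big)\to0$ in probability for every $t\in(0,T)$.
\end{enumerate}
Then $(X,\tau_\Delta)$ converges in law to $(B,\tau^*)$.
\end{lemma}

\begin{proof}
By Donsker's theorem the laws are tight, and in any limit $(B,\tau)$ the process $B$ is a Brownian motion from $x$. Let $(\cF_t)$ be its augmented filtration. Write $S_t=S(t,B_t)$ and $G_t=g_2(t,B_t)$. Let $Z_t=\bP(\tau>t\mid B)$, taken right-continuous, with $Z_{0-}=1$. By (a), $(\tau,B_\tau)\in\cC$ almost surely on $\{\tau<T\}$. So on $[0,T)$ the measure $dZ$ is carried by $\{t:(t,B_t)\in\cC\}$.

Let $t\in(0,T)$ satisfy $\bP(\tau=t)=0$. The increments of $B$ after $t$ are independent of $(B_{\cdot\wedge t},\one_{\{\tau>t\}})$, because the corresponding independence holds on each grid. Hence $Z_t$ is $\cF_t$-measurable. By right-continuity, $Z$ is adapted.

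For such $t$, multiply (c) by a bounded continuous function of $X_{\cdot\wedge t_\Delta}$, take expectations, and pass to the limit. This gives $\bE[\one_{\{\tau>t\}}G_\tau\mid\cF_t]=Z_tS_t$. Therefore
\begin{equation}\label{eq:mart}
Z_tS_t-\int_{[0,t]}G_s\,dZ_s=\bE[G_\tau\mid\cF_t].
\end{equation}
By right-continuity, \eqref{eq:mart} holds for all $t\in[0,T)$, and its right side is a continuous martingale.

At $t=0$, \eqref{eq:mart} and (b) give $(1-Z_0)(G_0-S_0)=0$. If $Z_0<1$, then $(0,x)\in\cC$ and $G_0-S_0\ge\kappa$, which is a contradiction. So $Z_0=1$.

Integration by parts in \eqref{eq:mart} shows that
\[
\int_0^tZ_{s-}\,dM_s-\int_0^tZ_{s-}\,dA_s-\int_{(0,t]}(G_s-S_s)\,dZ_s
\]
is a continuous martingale. The last two terms together form a continuous local martingale of finite variation, so their sum is zero. Thus $(G-S)\,dZ=-Z_-\,dA$ on $[0,T)$. On the set that carries $dZ$ we have $G-S=g_2-f_2$. It follows that
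\[
dZ_t=-\frac{Z_{t-}\,dA_t}{(g_2-f_2)(t,B_t)},\qquad\text{so}\qquad Z_t=\exp\Big(-\int_0^t\frac{dA_s}{(g_2-f_2)(s,B_s)}\Big),\quad t<T.
\]
This is the conditional survival function of $\tau^*$. All limit points therefore have the law of $(B,\tau^*)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tau}]
We check the conditions of Lemma \ref{lem:ident}. In Case I the leader stops before $T$ only on $\cP_\Delta$, so (a) follows from Lemma \ref{lem:local}. Condition (b) is Theorem \ref{thm:W} at $(0,x)$.

On $\{\tau_\Delta>t\}$, the conditional expectation in (c) equals $W(t_\Delta,X_{t_\Delta})$. For $t>0$, Assumption \ref{asp:thin} gives $(t,B_t)\notin\cC$ almost surely. So (c) follows from Theorem \ref{thm:W} and Skorokhod's representation theorem. Finally, $V^\Delta(0,x_\Delta)=\bE[f_1(\tau_\Delta,X_{\tau_\Delta})]$, and $f_1$ is bounded and continuous.
\end{proof}

\subsection{Proofs in Sections \ref{sec:pre} and \ref{sec:shock}}

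\begin{proof}[Proof of Theorem \ref{thm:commit}]
Fix any randomized policy of the leader. Let the follower stop at the first date at which $S^\Delta=f_2$, or at $T$. By \eqref{eq:Srec}, $S^\Delta\le\Pi S^\Delta$ before that date, and $S^\Delta\le g_2$ always. Optional stopping shows that he receives at least $S^\Delta$. The same is then true of his best response.

Since $g_1<f_1=-g_2<-f_2$, we have $F_1\le-F_2$. Hence
\begin{equation}\label{eq:sandwich}
-W^\Delta=V^\Delta\le V^\Delta_\pre\le-S^\Delta .
\end{equation}
Now apply Theorem \ref{thm:W} and Lemma \ref{lem:S}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shock}]
Write $\sigma=\sigma_\Delta$, $\omega=\omega_\Delta$, $\bar W=\bar W^\Delta$ and $w=\Pi\bar W$. Take $\Delta$ so small that $\omega<\sigma\le\kappa/2$. The proof of Proposition \ref{prop:rec} applies with the threshold $f_2+\sigma\xi$. Let $p=\bP(w\le f_2+\sigma\xi)$ be the probability of preemption at a given grid point.

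We claim that $\bar W\ge f_2+\sigma$. At time $T$, or if $p=1$, we have $\bar W=g_2$. If $p=0$, then $w\ge f_2+\sigma$, and $\bar W$ equals $w$ or $g_2\wedge w$. If $0<p<1$, then $w=f_2+(1-p)\sigma$, and
\[
\bar W-f_2=p(g_2-f_2)+(1-p)^2\sigma\ge2p\sigma+(1-p)^2\sigma\ge\sigma .
\]
This proves the claim. It follows that $w\ge f_2+\sigma-\omega$, and so $p\le\omega/\sigma$ everywhere.

We prove \eqref{eq:rate} by backward induction. Where $p=0$, we have $0\le\bar W-S^\Delta\le\Pi(\bar W-S^\Delta)$, as in Lemma \ref{lem:S}(ii). Where $p>0$, we have $\Pi S^\Delta\le w<f_2+\sigma$, and hence
\begin{equation}\label{eq:pplus}
f_2\le S^\Delta\le f_2+\sigma\le\bar W=w+p(g_2-w)\le f_2+\sigma+2K\omega/\sigma .
\end{equation}
This proves \eqref{eq:rate}. By Lemma \ref{lem:S}(i), both $\bar W$ and $w$ converge to $S$ locally uniformly.

In Case I we apply Lemma \ref{lem:ident} with the filtration of $(X,\xi)$. Almost surely the leader stops before $T$ only where $p>0$, so (a) follows from \eqref{eq:pplus}. The expectation in (b) is $\bar W(0,x_\Delta)$, and on $\{\tau_\Delta>t\}$ the conditional expectation in (c) is $w(t_\Delta,X_{t_\Delta})$. So (b) and (c) hold as well.

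In Case II the shocks can only help the follower, and $F_1\le-F_2$ still holds because $\sigma\le\kappa$. So \eqref{eq:sandwich} holds for the averaged values.
\end{proof}

\subsection{Proofs in Section \ref{sec:special}}

\begin{proof}[Proof of Proposition \ref{prop:generic}]
(i) Let $z=(t,x)$ with $t<T$ and $x\notin E$. Choose a compact neighborhood of $z$ that avoids $E$ and time $T$, and on which $f_2$ oscillates by at most $\kappa$. Let $\nu$ be the exit time from its interior. For every $\tau$ we have $F_2(\tau,\nu)\ge f_2(\nu,B_\nu)$. By It\^o's formula, $S(z)\ge\bE_z[f_2(\nu,B_\nu)]>f_2(z)$.

(ii) Suppose that $\cN\cap\bB_n$ has measure less than $1/n$. Cover it by an open set $O$ of measure less than $1/n$. On $[0,T]\times(\bB_n\setminus O)$, the function $S-f_2$ has a positive lower bound. The map $f_2\mapsto S$ is $1$-Lipschitz in the supremum norm, so a positive bound persists for nearby payoffs. The condition is therefore open, and Assumption \ref{asp:thin} is the intersection of these conditions over $n$.

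Since $\alpha<1$, smooth bounded functions with bounded derivatives are dense in $\cH$. Given such a function $u$, choose $c>\sup|\cL u|$ and set
\[
u_\ell(t,x)=u(t,x)+c\min_{j\in\bZ}(x_1-j\ell)^2 .
\]
Then $\cL u_\ell=\cL u+c>0$ off the hyperplanes $x_1\in\ell(\bZ+\frac12)$, so (i) applies. The added term has supremum $c\ell^2/4$ and Lipschitz constant $c\ell$. Hence $u_\ell\to u$ in $\cH$ as $\ell\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:coase}]
Define $\gamma_\Delta>0$ by $\delta\big(1+\cosh(\gamma_\Delta\sqrt{2\Delta})\big)=2$. Then $\gamma_\Delta\to\gamma$, and we take $\Delta$ so small that $\gamma_\Delta<\beta$. This gives $\Pi f_2>f_2$ at every state other than $0$. The expected discount factor at the first visit to $0$ from $y$ is $e^{-\gamma_\Delta|y|}$. At the first return from $0$ to $0$ it is
\[
\bar\delta=\tfrac12\delta\big(1+e^{-\gamma_\Delta\sqrt{2\Delta}}\big),
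\]
which is less than $1$ and tends to $1$.

(i) The function $\hat S(t,y)=\theta e^{-rt-\gamma_\Delta|y|}$ solves \eqref{eq:Srec}. At time $T_\Delta$ it differs from $g_2$ by at most $e^{-rT_\Delta}$. Hence $|S^\Delta-\hat S|\le e^{-rT_\Delta}$, and $S^\Delta(0,x_\Delta)\to\theta e^{-\gamma|x|}$. By \eqref{eq:sandwich}, it remains to show that $U^\Delta(0,x_\Delta)\to0$.

Since $W^\Delta\ge f_2$, we have $\cN_\Delta\subset\{0\}$. So $\mu_\Delta(\cN_\Delta)\to0$, and $(0,x_\Delta)$ stays at a positive distance from $\cP_\Delta$. These two facts replace Lemma \ref{lem:local}.

Fix $T_1$. With $\ell_0$ and $a_0$ small, the proof of Lemma \ref{lem:near} at times up to $T_1$, including its use of Lemmas \ref{lem:threat} and \ref{lem:pack}, involves only times in $[0,T_1+1]$. On that interval $K$, $H$ and $\kappa$ do not depend on $T_\Delta$. We may therefore repeat the proof of Theorem \ref{thm:W}, stopping also at the first date after $T_1$. At that date $U^\Delta\le W^\Delta\le e^{-rT_1}$. Thus $\limsup U^\Delta(0,x_\Delta)\le e^{-rT_1}$, and $T_1$ is arbitrary.

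(ii) In any stationary feedback equilibrium, $V\ge-1$ and $W(y)\ge\theta e^{-\beta|y|}$. For $y\ne0$ this gives $w(y)>\theta e^{-\beta|y|}$ and $v(y)\ge-\delta>-1$, so $q_y=p_y=0$.

Suppose that $p_0=0$. Then the leader never stops, so $W\le\theta$ and $w(0)<\theta$. Hence $q_0=1$ and $V(0)=-2$, which is impossible. So $p_0>0$, and stopping at $0$ is optimal for her. Therefore $V(0)=-1$ and $V(y)=-e^{-\gamma_\Delta|y|}$.

For existence, take $\Delta$ so small that $\bar\delta>\theta$. Let $p_y=q_y=0$ for $y\ne0$, and define $p_0,q_0\in(0,1)$ by
\[
\bar\delta\big(p_0+(1-p_0)\theta\big)=\theta,\qquad 2q_0+(1-q_0)\bar\delta=1 .
\]
The resulting values are $W(y)=(\theta/\bar\delta)e^{-\gamma_\Delta|y|}$ and $V(y)=-e^{-\gamma_\Delta|y|}$. Both players are indifferent at $0$, and both strictly prefer to continue elsewhere.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AD} L.~M. Ausubel and R.~J. Deneckere. Reputation in bargaining and durable goods monopoly. \emph{Econometrica}, 57:511--531, 1989.

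\bibitem{BC} J.~R. Baxter and R.~V. Chacon. Compactness of stopping times. \emph{Z. Wahrsch. Verw. Gebiete}, 40:169--181, 1977.

\bibitem{BDM} J.~R. Baxter, G. Dal Maso, and U. Mosco. Stopping times and $\Gamma$-convergence. \emph{Trans. Amer. Math. Soc.}, 303:1--38, 1987.

\bibitem{BR} R.~N. Bhattacharya and R. Ranga Rao. \emph{Normal Approximation and Asymptotic Expansions}. Wiley, 1976.

\bibitem{CS} S. Christensen and B. Schultz. On the existence of Markovian randomized equilibria in Dynkin games of war-of-attrition-type. arXiv:2406.09820, 2024.

\bibitem{Coase} R.~H. Coase. Durability and monopoly. \emph{J. Law Econ.}, 15:143--149, 1972.

\bibitem{DGM} J.-P. D\'ecamps, F. Gensbittel, and T. Mariotti. Mixed Markov-perfect equilibria in the continuous-time war of attrition. arXiv:2407.04878, 2024.

\bibitem{Dolinsky} Y. Dolinsky. Applications of weak convergence for hedging of game options. \emph{Ann. Appl. Probab.}, 20:1891--1906, 2010.

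\bibitem{Dynkin} E.~B. Dynkin. Game variant of a problem on optimal stopping. \emph{Soviet Math. Dokl.}, 10:270--274, 1969.

\bibitem{FT} D. Fudenberg and J. Tirole. Preemption and rent equalization in the adoption of new technology. \emph{Rev. Econom. Stud.}, 52:383--401, 1985.

\bibitem{GSW} F. Gul, H. Sonnenschein, and R. Wilson. Foundations of dynamic monopoly and the Coase conjecture. \emph{J. Econom. Theory}, 39:155--190, 1986.

\bibitem{GT} P. Gurevich and S. Tikhomirov. Rattling in spatially discrete diffusion equations with hysteresis. arXiv:1601.05728, 2016.

\bibitem{HRR} C. Harris, P. Reny, and A. Robson. The existence of subgame-perfect equilibrium in continuous games with almost perfect information: a case for public randomization. \emph{Econometrica}, 63:507--544, 1995.

\bibitem{Kifer} Y. Kifer. Game options. \emph{Finance Stoch.}, 4:443--463, 2000.

\bibitem{Mattila} P. Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.

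\bibitem{Neveu} J. Neveu. \emph{Discrete-Parameter Martingales}. North-Holland, 1975.

\bibitem{RS} F. Riedel and J.-H. Steg. Subgame-perfect equilibria in stochastic timing games. \emph{J. Math. Econom.}, 72:36--50, 2017.

\bibitem{Spitzer} F. Spitzer. \emph{Principles of Random Walk}. Springer, second edition, 1976.

\bibitem{Steg} J.-H. Steg. Symmetric equilibria in stochastic timing games. arXiv:1507.04797, 2015.

\bibitem{Strotz} R.~H. Strotz. Myopia and inconsistency in dynamic utility maximization. \emph{Rev. Econom. Stud.}, 23:165--180, 1955.

\bibitem{ZZ} J. Zhang and Z. Zhou. Stackelberg stopping games. arXiv:2507.19746, 2025.

\end{thebibliography}

\end{document}
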